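\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{col}{Corollary}
\newtheorem{asmp}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\cB}{\mathcal B}\newcommand{\cF}{\mathcal F}\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}\newcommand{\cO}{\mathcal O}\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}\newcommand{\cT}{\mathcal T}\newcommand{\cX}{\mathcal X}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\grad}{grad}\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\colsp}{col}\DeclareMathOperator{\rowsp}{row}

\title{Federated Averaging Is Unstable on Attention at Every Small Step Size,\\ and Kernel Freezing Repairs It}
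\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The standard remedy for client drift is a smaller step size. On smooth objectives, the drift of federated averaging (FedAvg) is proportional to $\tau=\eta E$, the local step size times the number of local steps. We prove that this remedy fails for attention. Softmax attention depends on the query and key matrices only through their product. Heterogeneous clients unbalance the two factors at a geometric rate, until the effective step size on the product is of order one. Consider a minimizer that satisfies a local Polyak--\L ojasiewicz condition and at which the clients disagree. From almost every initialization, some server or client iterate lies outside a ball around this minimizer infinitely often, and the radius does not depend on the step size. This holds even for $\tau_t\propto t^{-\alpha}$ with $\alpha<1/2$, and the exponent is sharp. At a generic isolated minimizer, the server's excess loss falls to $O(\tau^2)$ and then rebounds to a constant after $\Theta(\tau^{-2}\log(1/\tau))$ rounds. Freezing the query/key block after a warm-up, as in FedFrozen, keeps it at $O(\tau^2)$ forever. Finally, we give a softmax head with condition number $\kappa$ on which FedFrozen needs $O(\kappa)$ rounds, while FedAvg with the best nonincreasing schedule of small steps needs $\Theta(\kappa^2/\log\kappa)$.
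\end{abstract}

\section{Introduction}
FedAvg \cite{mcmahan} lets each client take $E$ gradient steps of size $\eta$ and then averages the results. With heterogeneous data the local models drift apart, and their average is biased. In the existing theory, both effects shrink with $\tau=\eta E$, and decaying step sizes remove them \cite{li20,scaffold}. For convex objectives, the rates and the leading bias term are known in detail \cite{glasgow,mangold,patel}. These analyses assume a smoothness bound that holds throughout training.

Du, Li, Feng and Feng \cite{fedfrozen} argue that in a Transformer the query/key block is a special source of drift. Their method, FedFrozen, trains the whole model for a warm-up period and then freezes this block. In their simulations, the quality of the attention kernel first improves and later deteriorates. Their theory consists of upper bounds, with nonvanishing error terms, for a linear-attention surrogate. It does not show that FedAvg fails or that freezing does better, and it leaves softmax attention open. We address all three points.

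Several earlier ideas enter our analysis. The second-order expansion of a FedAvg round appears in work on meta-learning \cite{reptile}. Lim, Kim and Moon \cite{lim} read it as an implicit reward for gradient dispersion and connect it to sharp minima; their analysis concerns short-term behavior. Gradient flow conserves the imbalance between two factors \cite{duhulee}. Ziyin, Wang, Li and Wu \cite{ziyin} show that SGD noise moves the parameters along such a symmetry toward an attracting equilibrium. Our starting point is that heterogeneity enters with the opposite sign. To follow motion along a manifold of minimizers we use the limit-map method of Li, Wang and Arora \cite{lwa}, which was applied to homogeneous Local SGD in \cite{gu}. That method covers $O(\tau^{-2})$ rounds, during which the loss is still small. Our main results concern what happens afterwards.

Work on federated low-rank adaptation (LoRA) studies the mismatch between averaging factors and averaging products, and proposes freezing a factor or aggregating in a symmetry-invariant way \cite{sun,chen,peng}. The effect studied here is different. In the regime we analyze, the mismatch in one round tends to zero with $\tau$, while the resulting error does not.

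We prove four results. First, for any analytic network with a query/key scaling symmetry, every fixed point of FedAvg at which some client has a nonzero query/key gradient is unstable at small step sizes. Second, near a regular minimizer where clients disagree, FedAvg has an error floor that is independent of the step size, and step sizes decaying like $t^{-\alpha}$ with $\alpha<1/2$ do not remove it. Third, at a generic isolated minimizer we determine when the loss rebounds, and hence a window of warm-up lengths for which FedFrozen succeeds. Fourth, we prove a nearly quadratic separation in communication rounds between FedFrozen and tuned FedAvg. We know of no earlier proof of a step-size-independent error floor for FedAvg on attention models.

\textbf{Notation:} $\norm{\cdot}$ is the Euclidean or Frobenius norm, $\dd$ is the derivative of a map, and $\grad$ is the gradient along a submanifold. We write $M^\dagger$, $\colsp M$ and $\rowsp M$ for the pseudoinverse, column space and row space of $M$. ``Almost every'' refers to Lebesgue measure.

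\section{Methodology}
\subsection{Problem Formulation}
There are $m$ clients, with positive weights $p_i$ that sum to one. The parameter is $w=(Q,K,\theta)$, where $\Phi=(Q,K)$ is the query/key block and $\theta$ contains all other weights. A softmax head maps an input $H$ to $\operatorname{softmax}(HQK^\top H^\top)HW^V$, so it sees $\Phi$ only through $M=QK^\top$. We call $x=\pi(w)=(M,\theta)$ the \emph{model}, and we consider
\[
F_i(w)=L_i(QK^\top,\theta),\qquad f=\sum_ip_iF_i,\qquad L=\sum_ip_iL_i .
\]
The $L_i$ are arbitrary real-analytic functions. This covers finite data sets and networks of any depth built from softmax, GELU and regularized layer normalization, with squared or cross-entropy loss and any ridge penalty on $\theta$.

Several heads and layers are handled by taking $Q$ and $K$ block diagonal, with $r_k$ columns in block $k$. Value/output pairs and LoRA adapters can be included as further blocks. The matrix $M$ and gradients with respect to it are then block diagonal too. Let $\cN$ be the manifold of models in which each block of $M$ has rank $r_k$. We write
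\[
G_i=\nabla_ML_i,\qquad \bar G=\sum_ip_iG_i,\qquad R=\sum_ip_i\norm{\nabla F_i}^2=R_Q+R_K+R_\theta ,
\]
where the last sum splits the gradients into their three parts. As in \cite{fedfrozen}, the quality of a kernel is measured by the profile objective $h(\Phi)=\inf_\theta f(\Phi,\theta)$.

\subsection{Algorithm Design}
Round $t$ of FedAvg, with exact gradients and full participation, is
\[
w^t_{i,0}=w^t,\qquad w^t_{i,j+1}=w^t_{i,j}-\eta\nabla F_i(w^t_{i,j}),\qquad w^{t+1}=\cT(w^t):=\sum_ip_iw^t_{i,E}.
\]
FedFrozen runs this for $T_{\rm warm}$ rounds (Phase 1). It then holds $\Phi$ fixed and applies the same update to $\theta$ alone (Phase 2). We write $x^t=\pi(w^t)$ and $x^t_{i,j}=\pi(w^t_{i,j})$, and we set
\[
\tau=\eta E,\qquad \sigma=\eta^2E(E-1),\qquad z=\norm{\Phi}^2,\qquad \gamma=\tau z,\qquad D=Q^\top Q-K^\top K .
\]
For $E\ge2$ we have $\tau^2/2\le\sigma\le\tau^2$. A subscript $t$ denotes the value in round $t$.

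The mechanism is easy to describe. In one round, client $i$ moves $M$ by about $-\tau(QQ^\top G_i+G_iKK^\top)$. The effective step size on $M$ is therefore $\gamma$. Gradient flow conserves the imbalance $D$, but local steps followed by averaging do not. For scalar factors near a minimizer, one round multiplies $D$ by about $1+\sigma\sum_ip_iG_i^2$. Since $z\ge|D|$, the effective step size grows until it is of order one. A smaller $\eta$ only delays this.

\section{Theoretical Analysis}
We first show that Phase 1, if it is never stopped, does not settle at a minimizer where the clients disagree. We then locate the time at which the loss rebounds, and show that Phase 2 prevents the rebound. Last, we compare the round complexities of the two methods. All proofs are in the appendix.

\subsection{Phase 1: Instability of Full-Model Training}
The first result makes no assumption on the loss landscape. It uses only a scaling symmetry, so it also covers rotary position embeddings.

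\begin{thm}\label{thm:fixed}
Let the $F_i$ be analytic and invariant under $(Q,K,\theta)\mapsto(e^sQ,e^{-s}K,\theta)$ for all $s\in\mathbb R$. Let $\mathcal C$ be a compact set on which $R_Q+R_K>0$. There are $C,\tau_*>0$ such that the following holds for all $E\ge2$ and $\tau\le\tau_*$. At every fixed point $w\in\mathcal C$ of $\cT$, the Jacobian $\dd\cT(w)$ has an eigenvalue of modulus at least
\[
1+\sigma\,\frac{R_Q(w)+R_K(w)}{\norm{\Phi}^2}-C\tau^3>1 .
\]
The initializations from which FedAvg converges to a point of $\mathcal C$ form a null set.
\end{thm}

This leaves open the possibility that the factors move while the model stays close to a minimizer. We exclude it under two local conditions.

\begin{asmp}[Regular minimizer with disagreement]\label{as:1}
The model $x^\star=(M^\star,\theta^\star)\in\cN$ is a local minimizer of $L$ on $\cN$, with value $L^\star$, and:
\begin{enumerate}[label=(A1.\arabic*),leftmargin=4em]
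\item Near $x^\star$, the set $\{x\in\cN:L(x)=L^\star\}$ is a smooth manifold $\cS$. Along $\cS$, the kernel of the Hessian of $L|_\cN$ is the tangent space of $\cS$.
\item For all nonzero $u\in\colsp M^\star$ and $v\in\rowsp M^\star$,
\[
\sum_ip_i\norm{G_i(x^\star)^\top u}^2>0\qquad\text{and}\qquad\sum_ip_i\norm{G_i(x^\star)v}^2>0 .
\]
\end{enumerate}
\end{asmp}

Condition (A1.1) is equivalent to a local Polyak--\L ojasiewicz inequality \cite{rebjock}, and it allows any number of flat directions. Condition (A1.2) says that some client would like to change each active query and key direction. Arbitrarily weak label heterogeneity can produce it (Remark~\ref{rem:ex}). Throughout, $\bar\tau\le1/2$ is the constant of Lemma~\ref{lem:exp}, which depends only on the losses.

\begin{thm}[Error floor]\label{thm:main}
Under Assumption~\ref{as:1}, there are $c_*,\tau_*>0$ with the following property. Let $E\ge2$, and let the step sizes satisfy $\tau_t\le\bar\tau$, $\limsup_t\tau_t<\tau_*$, and
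\begin{equation}\label{eq:sched}
\frac{\sum_{s<t}\tau_s^2}{\log(1/\tau_t)}\longrightarrow\infty .
\end{equation}
Then, for almost every initialization, FedAvg satisfies
\[
\limsup_{t\to\infty}\ \max_{i,\ 0\le j\le E}\ \norm{x^t_{i,j}-x^\star}\ \ge\ c_* .
\]
\end{thm}

Every constant step size satisfies \eqref{eq:sched}, and $c_*$ depends on neither $\eta$ nor $E$. Thus, infinitely often, either the server model is far from $x^\star$ or the client drift is of constant size. For a smooth strongly convex objective, the same quantity is $O(\tau)$. When $\cS$ has positive dimension, the departure from $x^\star$ may be a motion along $\cS$. The next subsection shows that at a generic isolated minimizer the server's loss increases.

\begin{col}[Critical decay exponent]\label{col:decay}
Let $E\ge2$ and $\tau_t=\hat\tau(t+1)^{-\alpha}$, with $\hat\tau\le\bar\tau$. Say that a run \emph{settles} if $\max_{i,j}\norm{x^t_{i,j}-x^\star}\to0$ for some $x^\star$ that satisfies Assumption~\ref{as:1}.
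\begin{enumerate}[label=(\alph*)]
\item If $0<\alpha<1/2$, the initializations that settle form a null set.
\item If $1/2<\alpha\le1$, such an $x^\star$ exists, and $\hat\tau$ is small enough, they contain a nonempty open set.
\end{enumerate}
\end{col}

\subsection{Phase 2: Freezing Before the Rebound}
In this subsection the minimizer is isolated, that is, $\cS=\{x^\star\}$. Large drift biases the server only if the clients' curvatures differ, so we need one more condition.

For positive semidefinite block-diagonal matrices $P,S$, let $\cP$ be the operator $X\mapsto PX+XS$. Call $(P,S)\ne(0,0)$ \emph{admissible} if $\colsp P\subseteq\colsp M^\star$, $\colsp S\subseteq\rowsp M^\star$, and $S(M^\star)^\dagger P=0$. With all derivatives taken at $x^\star$, define
\[
H_i=\nabla^2_{MM}L_i-\nabla^2_{M\theta}L\,(\nabla^2_{\theta\theta}L)^{-1}\nabla^2_{\theta M}L_i,\qquad b(P,S)=\sum_ip_i\,\cP H_i\cP G_i .
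\]

\begin{asmp}[No cancellation of the bias]\label{as:2}
$b(P,S)\ne0$ for every admissible pair.
\end{asmp}

The matrix $b$ is the analogue of the first-order bias of FedAvg \cite{mangold} for very unbalanced factors. For scalar $M$, the assumption reads $\sum_ip_iH_iG_i\ne0$. It holds generically, even when the global objective is held fixed.

\begin{prop}\label{prop:gen}
Let Assumption~\ref{as:1} hold with $\cS=\{x^\star\}$. Add $\frac12\inner{M-M^\star}{\Delta_i(M-M^\star)}$ to each $L_i$, where the $\Delta_i$ are symmetric operators with $\sum_ip_i\Delta_i=0$. Then Assumption~\ref{as:2} holds for almost every such $(\Delta_1,\dots,\Delta_m)$.
\end{prop}

Let $\cB$ be the set of initializations from which centralized gradient flow on $f$ converges to a point of $\pi^{-1}(\cS)$. It is open and nonempty.

\begin{thm}[Descent and rebound]\label{thm:rebound}
Let Assumption~\ref{as:1} hold with $\cS=\{x^\star\}$. There are $c_1,C_1,C_2>0$, and for each $w^0\in\cB$ there are $C_0,\tau_*>0$, such that the following holds for all $E\ge2$ and all constant $\tau\le\tau_*$. Put
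\[
t_-=\frac{C_0\log(1/\tau)}{\tau},\qquad t_+=\frac{\log(1/\tau)}{2C_1\tau^2}.
\]
\begin{enumerate}[label=(\alph*)]
\item For $t_-\le t\le t_+$, FedAvg satisfies $\norm{x^t-x^\star}\le C_0\,\tau e^{C_1\tau^2t}\le C_0\sqrt\tau$.
\item Under Assumption~\ref{as:2}, for almost every $w^0\in\cB$ there is a round $t'\in(t_+,\,C_2\tau^{-2}\log(1/\tau)]$ with
\[
\norm{M^{t'}-M^\star}\ge c_1\qquad\text{and}\qquad f(w^{t'})-L^\star\ge c_1 .
\]
If $L$ is convex in $\theta$, then also $h(\Phi^{t'})-L^\star\ge c_1$.
\end{enumerate}
\end{thm}

So FedAvg first finds the minimizer and then loses it. The height of the rebound does not depend on the step size.

\begin{col}[Warm-up window]\label{col:frozen}
In the setting of Theorem~\ref{thm:rebound}, FedFrozen with $t_-\le T_{\rm warm}\le t_+$ satisfies
\[
\sup_{t\ge T_{\rm warm}}\bigl(f(w^t)-L^\star\bigr)\le C_0'\,\tau^2e^{2C_1\tau^2T_{\rm warm}},
\]
where $C_0'$ is independent of $\eta$, $E$ and $T_{\rm warm}$. If instead $T_{\rm warm}$ is the round $t'$ of part (b) and $L$ is convex in $\theta$, the excess loss is at least $c_1$ in every later round.
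\end{col}

Any warm-up length between $t_-$ and $\tau^{-2}$ therefore gives excess loss $O(\tau^2)$ for all time. Freezing too late fails even when Phase 2 is unlimited.

\subsection{End-to-end Separation in Communication Rounds}
For a fixed horizon $T$, FedAvg can avoid the instability by taking $\tau$ of order $T^{-1/2}$. We now show that this has a nearly quadratic cost, which decaying the step size does not remove.

Take two equally weighted clients, labeled $+$ and $-$, with scalars $Q,K$ and a value vector $\theta\in\mathbb R^2$. Let $\psi=\theta_1\tanh(\delta M)/\delta$ and
\begin{equation}\label{eq:ex}
L_\pm(M,\theta)=\frac12(\psi\mp1)^2+\frac\mu2(\theta_2-1\pm\psi)^2+\frac{(\theta_1-1)^2}{2\delta}.
\end{equation}
This is the squared loss of one softmax head on three examples. Indeed, take query input $\delta$ and two tokens with key inputs $1,-1$ and value inputs $(a,a'),(-a,a')$. The head outputs $a\theta_1\tanh(\delta M)+a'\theta_2$, which gives the first two terms. A sequence with one token gives the third. The unique global minimizer is $x^\star=(0,1,1)$. The Hessian of $L$ there is $\operatorname{diag}(1+\mu,1/\delta,\mu)$, so for fixed $\delta$ the condition number is $\kappa=\Theta(1/\mu)$.

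\begin{thm}[Separation]\label{thm:sep}
Fix $E\ge2$. There are $\varepsilon,\delta,\mu_0>0$ such that the following holds for problem \eqref{eq:ex} with $0<\mu\le\mu_0$, from every initialization with $1\le Q\le2$, $|K|\le\frac14$, $|\theta_1-1|\le\delta$ and $|\theta_2|\le\frac12$. All constants depend only on $E$.
\begin{enumerate}[label=(\alph*)]
\item FedFrozen with $\eta=\delta$ and $O(1)$ warm-up rounds reaches $\norm{x^T-x^\star}\le\varepsilon$ in $T=O(1/\mu)$ rounds. So does FedAvg run directly on $(M,\theta)$.
\item FedAvg on $(Q,K,\theta)$, with any step sizes $\delta\ge\eta_0\ge\eta_1\ge\dots>0$, needs $\Omega(\mu^{-2}/\log(1/\mu))$ rounds to reach this accuracy. A suitable constant step size attains this order.
\item For every constant $\eta\le\delta$, FedAvg on $(Q,K,\theta)$ has $\liminf_t\norm{x^t-x^\star}\ge2\varepsilon$.
\end{enumerate}
\end{thm}

Part (a) shows that the factorization is the cause of the slowdown. Part (c) shows that the error of the server model can be permanent.

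\section{Conclusion}
The query/key block is special in federated training because it is a product of two trainable factors. Heterogeneous local training unbalances the factors and raises the effective step size to order one. This produces an error floor, a critical decay exponent of $1/2$, and a nearly quadratic slowdown. Freezing at the right time prevents the floor and the slowdown. Any other factor pair that remains trainable is exposed to the same mechanism.

Our results concern exact local gradient steps with full participation, as in Algorithm~1 of \cite{fedfrozen}. They do not cover gradient noise, adaptive optimizers, or a fixed weight decay on $\Phi$, which breaks the symmetry (see Remark~\ref{rem:wd}). The bounded feature maps in the surrogate of \cite{fedfrozen} also break it in general, so we do not claim to explain their particular experiments. It remains open whether the server's error is permanent for generic problems, as it is in Theorem~\ref{thm:sep}.

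\begin{thebibliography}{99}\small
\bibitem{chen} J.~Chen, C.~Liu, J.~Zhu. Beyond factor aggregation: gauge-aware low-rank server representations for federated LoRA. arXiv:2605.06733, 2026.
\bibitem{fedfrozen} J.~Du, Z.~Li, Y.~Feng, L.~Feng. FedFrozen: two-stage federated optimization via attention kernel freezing. arXiv:2605.06446, 2026.
\bibitem{duhulee} S.~Du, W.~Hu, J.~Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. NeurIPS, 2018.
\bibitem{falconer} K.~Falconer. Differentiation of the limit mapping in a dynamical system. \emph{J. London Math. Soc.} 27, 1983.
\bibitem{glasgow} M.~Glasgow, H.~Yuan, T.~Ma. Sharp bounds for federated averaging (Local SGD) and continuous perspective. AISTATS, 2022.
\bibitem{gu} X.~Gu, K.~Lyu, L.~Huang, S.~Arora. Why (and when) does Local SGD generalize better than SGD? ICLR, 2023.
\bibitem{scaffold} S.~Karimireddy, S.~Kale, M.~Mohri, S.~Reddi, S.~Stich, A.~Suresh. SCAFFOLD: stochastic controlled averaging for federated learning. ICML, 2020.
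\bibitem{lee} J.~Lee, I.~Panageas, G.~Piliouras, M.~Simchowitz, M.~Jordan, B.~Recht. First-order methods almost always avoid strict saddle points. \emph{Math. Program.} 176, 2019.
\bibitem{li20} X.~Li, K.~Huang, W.~Yang, S.~Wang, Z.~Zhang. On the convergence of FedAvg on non-IID data. ICLR, 2020.
\bibitem{lwa} Z.~Li, T.~Wang, S.~Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.
\bibitem{lim} J.~Lim, S.~Kim, S.-M.~Moon. Convergence analysis of federated learning methods using backward error analysis. arXiv:2503.03139, 2025.
\bibitem{mangold} P.~Mangold, A.~Durmus, A.~Dieuleveut, S.~Samsonov, E.~Moulines. Refined analysis of federated averaging and federated Richardson--Romberg. arXiv:2412.01389, 2024.
\bibitem{mcmahan} B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, B.~Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
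\bibitem{reptile} A.~Nichol, J.~Achiam, J.~Schulman. On first-order meta-learning algorithms. arXiv:1803.02999, 2018.
\bibitem{patel} K.~Patel, R.~Islamov, S.~Stich, A.~Lucchi, E.~Gorbunov, L.~Wang. What's in a smoothness constant? Tighter rates for Local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.
\bibitem{peng} H.~Peng, H.~Yu, X.~Li, Q.~Yang. Why federated LoRA fails under data heterogeneity. arXiv:2602.01746, 2026.
\bibitem{rebjock} Q.~Rebjock, N.~Boumal. Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. \emph{Math. Program.}, 2024.
\bibitem{shub} M.~Shub. \emph{Global Stability of Dynamical Systems}. Springer, 1987.
\bibitem{sun} Y.~Sun, Z.~Li, Y.~Li, B.~Ding. Improving LoRA in privacy-preserving federated learning. ICLR, 2024.
\bibitem{ziyin} L.~Ziyin, M.~Wang, H.~Li, L.~Wu. Parameter symmetry and noise equilibrium of stochastic gradient descent. NeurIPS, 2024.
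\end{thebibliography}

\appendix
\section{Proofs}
A superscript $+$ denotes the value after one round. The constants $c,C>0$ may change from line to line. They never depend on $\eta$, and they depend on $E$ only in the proof of Theorem~\ref{thm:sep}.

\subsection{Proof of Theorem~\ref{thm:fixed}}
We need the expansion of \cite{reptile,lim}, with control of one derivative.

\begin{lem}\label{lem:exp}
On every compact set, for small $\tau$,
\[
\cT(w)=w-\tau\nabla f(w)+\tfrac\sigma4\nabla R(w)+O(\tau^3)\qquad\text{in the $C^1$ norm.}
\]
Moreover, there is $\bar\tau\in(0,\frac12]$ such that for $\tau\le\bar\tau$, preimages of null sets under $\cT$ are null.
\end{lem}
\begin{proof}
All estimates are in $C^1$. From $w_{i,j}-w=-\eta\sum_{l<j}\nabla F_i(w_{i,l})$ and Gr\"onwall's inequality, $w_{i,j}-w=O(\tau)$. Substituting this back gives $w_{i,j}-w=-j\eta\nabla F_i(w)+O(\tau^2)$. Hence
\[
\nabla F_i(w_{i,j})=\nabla F_i(w)-j\eta\nabla^2F_i(w)\nabla F_i(w)+O(\tau^2).
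\]
Sum over $j$, average over $i$, and use $\nabla R=2\sum_ip_i\nabla^2F_i\nabla F_i$.

For small $\tau$, the expansion shows that $\dd\cT(0)$ is invertible. The analytic function $\det\dd\cT$ then vanishes only on a null set. Outside that set, $\cT$ is a local diffeomorphism.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Let $w_s=(e^sQ,e^{-s}K,\theta)$. By invariance, $f(w_s)=f(w)$ and
\begin{equation}\label{eq:orbit}
R(w_s)=e^{-2s}R_Q(w)+e^{2s}R_K(w)+R_\theta(w).
\end{equation}
In particular, $R_Q=R_K=0$ wherever $\Phi=0$. So $\norm\Phi$ is bounded below on $\mathcal C$.

Put $U=\sigma R/4-\tau f$ and $\xi=(Q,-K,0)$. Differentiating $U(w_s)$ twice at $s=0$ gives
\[
\xi^\top\nabla^2U\,\xi+\inner{\nabla U}{(Q,K,0)}=\sigma(R_Q+R_K).
\]
At a fixed point, Lemma~\ref{lem:exp} gives $\nabla U=O(\tau^3)$. Thus the top eigenvalue of $\nabla^2U$ is at least $\sigma(R_Q+R_K)/\norm\Phi^2-O(\tau^3)$.

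Also, $\dd\cT=I+\nabla^2U+\Delta$ with $\norm\Delta=O(\tau^3)$. By the Bauer--Fike theorem, for $0\le s\le1$ the spectrum of $I+\nabla^2U+s\Delta$ lies in the union of the discs of radius $\norm\Delta$ around the eigenvalues of $I+\nabla^2U$. By continuity in $s$, the component containing the top eigenvalue contains an eigenvalue of $\dd\cT$. This component has diameter $O(\tau^3)$, which proves the bound.

For the last claim we argue as in \cite{lee}. We use the center-stable manifold theorem \cite[Theorem III.7]{shub}: if the Jacobian of a smooth local diffeomorphism at a fixed point has an eigenvalue of modulus greater than one, then the points whose forward orbits stay in a small neighborhood lie in a $C^1$ disc of positive codimension. Cover the fixed points in $\mathcal C$ by finitely many such neighborhoods. An orbit that converges to a point of $\mathcal C$ eventually lies in one of the discs. By Lemma~\ref{lem:exp}, the initial points of such orbits form a null set.
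\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
The main estimate is the next lemma. Its constants are uniform over all factorizations of $M$, however unbalanced. Let $\cX$ be the set of models within distance $\rho$ of $x^\star$. For small $\rho$ it is a compact subset of $\cN$. For a parameter $w$, put
\[
P=\tau QQ^\top,\qquad S=\tau KK^\top,\qquad \cP X=PX+XS,\qquad \beta=\frac{E-1}{2E},\qquad e=f(w)-L^\star .
\]
Note that $\gamma=\tr P+\tr S$.

\begin{lem}\label{lem:round}
Under Assumption~\ref{as:1}, there are $\rho,\gamma_*,c,C>0$ and $B\ge1$ such that the following hold whenever $E\ge1$, $x=\pi(w)\in\cX$ and $\gamma\le\gamma_*$.
\begin{enumerate}[label=(\roman*)]
\item All $x_{i,j}$, and $x^+$, are within $C\gamma$ of $x$. Moreover, $\max_i\norm{M_{i,E}-M}\ge c\gamma$.
\item $P$ and $S$ change by $O(\tau^2)$ in the round. With derivatives taken at $x$,
\begin{align*}
M^+-M&=-\cP\Bigl[\bar G-\beta\sum_ip_i\nabla^2_{MM}L_i\,\cP G_i\Bigr]+O(\gamma^3+\tau\gamma),\\
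\theta^+-\theta&=-\tau\Bigl[\nabla_\theta L-\beta\sum_ip_i\nabla^2_{\theta M}L_i\,\cP G_i\Bigr]+O(\tau\gamma^2+\tau^2).
\end{align*}
\item $\norm D\le z\le C(1+\norm D)$ and $\norm{D^+-D}\le C\tau^2z$. If $E\ge2$ and $\norm D\ge B$, then
\[
\norm{D^+}\ge(1+c\tau^2)\norm D .
\]
\item $e^+\le(1-c\tau/z)\,e+C\tau^3z^3$.
\end{enumerate}
\end{lem}
\begin{proof}
The implied constants below do not increase when $\rho$ and $\gamma_*$ are decreased. Since $z\ge2\norm M$ is bounded below on $\cX$, we have $\tau=O(\gamma)$. By (A1.2) and continuity, there is $\zeta>0$ such that on $\cX$,
\begin{equation}\label{eq:zeta}
\sum_ip_i\norm{G_i^\top u}^2\ge\zeta^2\norm u^2,\qquad\sum_ip_i\norm{G_iv}^2\ge\zeta^2\norm v^2
\end{equation}
for all $u\in\colsp M=\colsp Q$ and $v\in\rowsp M=\colsp K$.

\emph{Parts (i) and (ii).} Write $G_{i,j}=G_i(x_{i,j})$. A local step is
\[
Q_{i,j+1}=Q_{i,j}-\eta G_{i,j}K_{i,j},\qquad K_{i,j+1}=K_{i,j}-\eta G_{i,j}^\top Q_{i,j}.
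\]
As long as the local models stay within distance $1$ of $\cX$, the derivatives of $L_i$ are bounded. Hence $\theta_{i,j}-\theta=O(\tau)$ and $\Phi_{i,j}-\Phi=O(\tau\sqrt z)$. With $\Gamma_{i,j}=E^{-1}\sum_{l<j}G_{i,l}$, it follows that
\begin{equation}\label{eq:loc}
\begin{gathered}
Q_{i,j}=Q-\tau\Gamma_{i,j}K+O(\tau^2\sqrt z),\qquad K_{i,j}=K-\tau\Gamma_{i,j}^\top Q+O(\tau^2\sqrt z),\\
M_{i,j}=M-\cP\Gamma_{i,j}+O(\tau\gamma).
\end{gathered}
\end{equation}
So $x_{i,j}-x=O(\gamma)$. For small $\gamma_*$, induction on $j$ shows that the local models do stay within distance $1$ of $\cX$.

The first two formulas in \eqref{eq:loc} are affine in $\Gamma_{i,j}$, and they imply the third. Hence all three hold for $w^+$, with $\Gamma=\sum_ip_i\Gamma_{i,E}$. In particular, $x^+-x=O(\gamma)$ and
\[
P^+-P=-\tau^2(\Gamma M^\top+M\Gamma^\top)+O(\tau^3z)=O(\tau^2).
\]
The same bound holds for $S$.

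Since $G_{i,j}=G_i+O(\gamma)$, we have $M_{i,j}-M=-(j/E)\cP G_i+O(\gamma^2)$. By \eqref{eq:zeta},
\begin{equation}\label{eq:drift}
\sum_ip_i\inner{G_i}{QQ^\top G_i+G_iKK^\top}\ge\zeta^2z,\qquad\text{so}\qquad\max_i\norm{QQ^\top G_i+G_iKK^\top}\ge cz .
\end{equation}
This completes (i). Taylor expansion now gives
\[
\nabla L_i(x_{i,j})=\nabla L_i(x)-(j/E)\,\nabla^2L_i(x)\,(\cP G_i,0)+O(\gamma^2+\tau).
\]
The mean of $j/E$ over $0\le j<E$ is $\beta$, and (ii) follows.

\emph{Part (iii).} We have $\norm D^2=\norm{QQ^\top}^2+\norm{KK^\top}^2-2\norm M^2$. This gives the comparison between $z$ and $\norm D$.

Let $[\Phi,\Phi']$ be the symmetric part of $Q^\top Q'-K^\top K'$. This form is symmetric and bilinear, and $D=[\Phi,\Phi]$. Let $g_{i,j}=\nabla_\Phi F_i(w_{i,j})=(G_{i,j}K_{i,j},\,G_{i,j}^\top Q_{i,j})$. Then $[\Phi_{i,j},g_{i,j}]=0$, so $[\Phi,g_{i,j}]=\eta\sum_{l<j}[g_{i,l},g_{i,j}]$. We obtain the exact identity
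\[
D^+-D=[\Phi^+-\Phi,\Phi^+-\Phi]-2\eta^2\sum_ip_i\sum_{l<j<E}[g_{i,l},g_{i,j}].
\]
Here $g_{i,j}=(G_iK,G_i^\top Q)+O(\gamma\sqrt z)$. Since $x^\star$ is critical on $\cN$, the matrix $\bar G(x^\star)$ vanishes on $\rowsp M^\star$, and its transpose vanishes on $\colsp M^\star$. Thus $(\bar GK,\bar G^\top Q)=O(\rho\sqrt z)$, and $\Phi^+-\Phi=O(\tau(\rho+\gamma)\sqrt z)$. Therefore
\[
D^+-D=\sigma W+O\bigl(\tau^2z(\gamma+\rho^2)\bigr),\qquad W=\sum_ip_i\bigl(Q^\top G_iG_i^\top Q-K^\top G_i^\top G_iK\bigr).
\]
Since $W=O(z)$, the upper bound on $\norm{D^+-D}$ follows.

For the lower bound, the negative terms of $\inner DW$ depend only on the model, and so they are bounded:
\[
\inner DW=\sum_ip_i\bigl(\norm{G_i^\top QQ^\top}^2+\norm{G_iKK^\top}^2-\norm{G_i^\top M}^2-\norm{G_iM^\top}^2\bigr)\ge\zeta^2\norm D^2-C .
\]
For $E\ge2$ and $\norm D\ge B\ge1$, we conclude that
\[
\norm{D^+}\ge\frac{\inner{D^+}{D}}{\norm D}\ge\norm D\Bigl(1+\tau^2\bigl(\tfrac12\zeta^2-CB^{-2}-C\gamma_*-C\rho^2\bigr)\Bigr).
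\]
Take $B$ large, and take $\gamma_*$ and $\rho$ small.

\emph{Part (iv).} We have $w^+-w=-\tau\nabla f+O(\tau\gamma\sqrt z)$, and $\norm{\nabla^2f}\le Cz$ on the segment from $w$ to $w^+$. For small $\gamma_*$, the descent lemma gives
\[
e^+\le e-\tfrac\tau2\norm{\nabla f}^2+C\tau\gamma^2z .
\]
The nonzero singular values of $M$ are bounded below on $\cX$. Hence the singular values of $Q$ and $K$ are at least $c/\sqrt z$, and
\[
\norm{\nabla f}^2=\norm{\bar GK}^2+\norm{\bar G^\top Q}^2+\norm{\nabla_\theta L}^2\ge\frac cz\,\norm{\grad L|_\cN}^2 .
\]
Finally, (A1.1) gives $\norm{\grad L|_\cN}^2\ge ce$ on $\cX$.
\end{proof}

Lemma~\ref{lem:round} controls runs whose imbalance exceeds $B$. For the other runs we use the limit map of gradient flow.

Let $\cM=\pi^{-1}(\cS)$ and $\cF=\pi^{-1}(x^\star)$. The map $\pi$ is a submersion from the full-rank parameters onto $\cN$. So $\cM$ is a smooth manifold of local minimizers of $f$, and its tangent spaces are the kernels of $\nabla^2f$. In this situation the basin $\cB$ is an open neighborhood of $\cM$. The map $\Pi:\cB\to\cM$, which sends a point to the limit of its gradient flow, is smooth \cite{falconer}. It satisfies $\dd\Pi\,\nabla f=0$, and for $y\in\cM$, $\dd\Pi(y)$ is the orthogonal projection onto the tangent space \cite{lwa}. Hence $\Pi$ is a submersion near $\cM$, and by invariance under the flow it is a submersion on all of $\cB$.

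Below, $\grad R$ is the gradient of $R|_\cM$. Let $\mathbb O$ be the group of block-diagonal orthogonal matrices $U$, acting by $(Q,K)\mapsto(QU,KU)$.

\begin{lem}\label{lem:slow}
Under Assumption~\ref{as:1}, the following hold.
\begin{enumerate}[label=(\roman*)]
\item Near any compact subset of $\cM$, we have $\norm{w-\Pi(w)}\le C\sqrt e$, and for small $\tau$,
\[
\Pi(w^+)=\Pi(w)+\tfrac\sigma4\grad R(\Pi(w))+O(\tau^2\sqrt e+\tau^3).
\]
\item The function $R|_\cF$ has compact sublevel sets. Its critical points are its minimizers. They form a single $\mathbb O$-orbit $\cO$, which has positive codimension in $\cF$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) By nondegeneracy, $\dist(w,\cM)=O(\sqrt e)$. Hence $\norm{w-\Pi(w)}$ and $\norm{\nabla f}$ are also $O(\sqrt e)$. Insert Lemma~\ref{lem:exp} into the Taylor expansion of $\Pi$. The term $\dd\Pi\,\nabla f$ vanishes, and $\dd\Pi\,\nabla R=\grad R(\Pi(w))+O(\sqrt e)$. The quadratic term is $O(\tau^2e+\tau^4)$.

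(ii) Fix a factorization $M^\star=Q_\star K_\star^\top$. The points of $\cF$ are $(Q_\star A,K_\star A^{-\top},\theta^\star)$, with $A$ block diagonal and invertible. The $\mathbb O$-orbit of such a point is determined by $V=AA^\top$, and $A\mapsto V$ is a submersion. We have
\[
R=\tr(V\Sigma_1)+\tr(V^{-1}\Sigma_2)+\text{const},
\]
where $\Sigma_1=\sum_ip_iQ_\star^\top G_iG_i^\top Q_\star$ and $\Sigma_2=\sum_ip_iK_\star^\top G_i^\top G_iK_\star$. Both matrices are positive definite by (A1.2). So $R$ is a strictly convex function of $V\succ0$ with compact sublevel sets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call a run \emph{trapped from round $n$} if, for all $t\ge n$, we have $\tau_t\le\tau_*$ and $\max_{i,j}\norm{x^t_{i,j}-x^\star}\le c_*$. It suffices to choose $c_*\le\rho$ and $\tau_*$ so that, for each $n$, the initial points of these runs form a null set. Consider such a run, and let $t\ge n$. Note that \eqref{eq:sched} implies $\sum_t\sigma_t=\infty$.

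\emph{Step 1: $\gamma_t\le\gamma_*$.} Suppose not, and drop the index $t$. If $\eta z\le\gamma_*$, take $j=\lfloor\gamma_*/(\eta z)\rfloor\le E$. Lemma~\ref{lem:round}(i), applied with $j$ local steps, gives $\max_i\norm{M_{i,j}-M}\ge c\gamma_*/2$. If $\eta z>\gamma_*$, use
\[
M_{i,1}-M=-\eta(QQ^\top G_i+G_iKK^\top)+\eta^2G_iM^\top G_i .
\]
By \eqref{eq:drift}, which holds for every factorization, this has norm at least $c\gamma_*-C\tau_*^2$ for some $i$. Both cases contradict trapping when $c_*$ and $\tau_*$ are small.

\emph{Step 2: $\norm{D_t}<B$.} If $\norm{D_{n'}}\ge B$ for some $n'\ge n$, then Lemma~\ref{lem:round}(iii) gives, for all $t\ge n'$,
\[
\frac{\gamma_*}{\tau_t}\ge z_t\ge\norm{D_t}\ge\prod_{s=n'}^{t-1}(1+c\tau_s^2).
\]
This contradicts \eqref{eq:sched}. So $w^t$ lies in a compact set, which shrinks to $\cF_B=\cF\cap\{\norm D\le B\}$ as $c_*\to0$.

\emph{Step 3: $w^t$ is close to $\cO$.} Let $\mathcal U$ be any open neighborhood of $\cO$, and let $R_{\min}=\min_\cF R$. Choose $\epsilon>0$ with $\{y\in\cF:R(y)\le R_{\min}+2\epsilon\}\subset\mathcal U$. By Lemma~\ref{lem:slow}(ii), $\grad R$ does not vanish on the compact set $\cF_B\cap\{R\ge R_{\min}+\epsilon/2\}$. For small $c_*$ and $\tau_*$, Lemma~\ref{lem:slow}(i) therefore gives
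\[
R(\Pi(w^t))\ge R_{\min}+\epsilon\quad\Longrightarrow\quad R(\Pi(w^{t+1}))\ge R(\Pi(w^t))+c\,\sigma_t .
\]
If the left side held once, $R(\Pi(w^t))$ would be unbounded, contrary to Step 2. So it never holds. For small $c_*$, it follows that $w^t\in\mathcal U$ for all $t\ge n$.

\emph{Step 4: almost no run stays close to $\cO$.} The compact group $\mathbb O$ acts freely and isometrically on the full-rank parameters. It preserves $f$ and $R$, and it commutes with $\cT$ and $\Pi$. Pass to the quotient Riemannian manifold, where $\cO$ is a point.

Let $u$ be a local defining map of $\cM$, and let $v$ be a chart of $\cM$ composed with $\Pi$. Then $(u,v)$ is a chart, which we center at $\cO$. In this chart, $\cM=\{u=0\}$ and gradient flow preserves $v$. Lemma~\ref{lem:exp} and Taylor expansion give, in $C^1$,
\[
u^+=u-\tau X(u,v)+O(\tau^2),\qquad v^+=v+\sigma Y(u,v)+\tau^2N(u,v)+O(\tau^3).
\]
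Here $X(0,v)=0$, the field $Y(0,\cdot)$ is $\frac14\grad R$, and $N=\frac12\dd^2v[\nabla f,\nabla f]$ vanishes to second order at $u=0$. The matrix $\partial_uX(0,0)$ is the Hessian of $f$ on the normal space, so it is diagonalizable with positive eigenvalues.

If $Y(0,0)\ne0$, then in a small ball $\inner{v}{Y(0,0)}$ increases by at least $c\sigma_t$ in each round. No run stays in that ball.

Suppose that $Y(0,0)=0$. Then $J=\partial_vY(0,0)$ is one quarter of the Riemannian Hessian of $R|_\cM$. It is diagonalizable over $\mathbb R$. It has a positive eigenvalue, because the curve $w_s$ in \eqref{eq:orbit} lies in $\cM$ and $R$ has positive second derivative along it.

Diagonalize both matrices by linear changes of $u$ and of $v$. Let $\lambda_u$ and $\lambda_v$ be their smallest positive eigenvalues. Split $v=(v_1,v_2)$ according to the positive and the nonpositive eigenvalues of $J$. For any $\epsilon>0$, if the ball and $\tau_*$ are small enough, the difference $(\hat u,\hat v)$ of two runs in the ball satisfies
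\[
\norm{\hat u^+}\le(1-\lambda_u\tau)\norm{\hat u}+\epsilon\tau(\norm{\hat u}+\norm{\hat v}),\qquad
\norm{\hat v^+-(I+\sigma J)\hat v}\le\sigma(C\norm{\hat u}+\epsilon\norm{\hat v}),
\]
where $C$ is independent of $\epsilon$. Choose $\omega\in(0,1]$ with $C\omega\le\lambda_v/8$, and then $\epsilon\le\min(\lambda_v/16,\lambda_u\omega/3)$. On the cone $\{\norm{\hat u}\le\omega\norm{\hat v_1},\ \norm{\hat v_2}\le\norm{\hat v_1}\}$ we get
\[
\norm{\hat u^+}\le\omega\norm{\hat v_1},\qquad\norm{\hat v_2^+}\le(1+\tfrac14\sigma\lambda_v)\norm{\hat v_1},\qquad\norm{\hat v_1^+}\ge(1+\tfrac34\sigma\lambda_v)\norm{\hat v_1}.
\]
The cone is thus invariant, and a nonzero difference in it grows without bound.

Consider the closed set of points at round $n$ whose runs stay in the closed ball. By the above, it contains at most one point for each value of $(u,v_2)$. By Fubini's theorem it is null, and so is its preimage in parameter space. By Lemma~\ref{lem:exp}, its preimage under the first $n$ rounds is null too. To finish, apply Step 3 with $\mathcal U$ equal to the preimage of the open ball. No choice in this proof depended on $n$, $E$ or the schedule.
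\end{proof}

\subsection{Proof of Corollary~\ref{col:decay}}
\begin{proof}
(a) The schedule tends to zero and satisfies \eqref{eq:sched}. So Theorem~\ref{thm:main} applies at every $x^\star$ that satisfies Assumption~\ref{as:1}. Countably many of the open balls of radius $c_*(x^\star)/2$ cover all such points. For each ball, the runs that settle at a point of it start in a null set.

(b) Fix $y\in\cF$. In a small ball around $y$, Lemmas~\ref{lem:round}(iv) and~\ref{lem:slow}(i) give
\[
e_{t+1}\le(1-c\tau_t)e_t+C\tau_t^3,\qquad\norm{\Pi(w^{t+1})-\Pi(w^t)}\le C\tau_t^2,\qquad\norm{w^t-\Pi(w^t)}\le C\sqrt{e_t}.
\]
We have $\sum_t\tau_t^2=O(\hat\tau^2)$. So if $\hat\tau$ is small and $w^0$ is close to $y$, the run never leaves the ball, and $\Pi(w^t)$ converges. Since $\sum_t\tau_t=\infty$ and $\tau_t\to0$, we also have $e_t\to0$. Hence $w^t$ converges to a point of $\cM$ near $y$, and $w^t_{i,j}-w^t=O(\tau_t)$. Assumption~\ref{as:1} holds at the limiting model, by \eqref{eq:zeta}.
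\end{proof}

\subsection{Proof of Proposition~\ref{prop:gen}}
\begin{proof}
The perturbation changes neither $L$ nor the $G_i(x^\star)$. It adds $\sum_ip_i\cP\Delta_i\cP G_i$ to $b$. Fix an admissible pair. Then $\cP\bar G=0$ by criticality, and $\cP G_l\ne0$ for some $l$ by (A1.2). The choice $\Delta_i=(\mathbf 1_{i=l}-p_l)\Delta$ adds $p_l\cP\Delta\cP G_l$. As the symmetric operator $\Delta$ varies, this covers the range of $\cP$. So the perturbations with $b(P,S)=0$ form an affine subspace of codimension $\operatorname{rank}\cP$.

Next we count admissible pairs. They have the form $P=Q_\star P'Q_\star^\top$ and $S=K_\star S'K_\star^\top$, with $P',S'\succeq0$ and $S'P'=0$. Consider a block of $M$ of size $d_1\times d_2$ and rank $r$. The pairs of ranks $n_1,n_2$ in this block, with $n=n_1+n_2$, form a semialgebraic set of dimension $nr-\binom n2$. The rank of $\cP$ on this block is
\[
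n_1d_2+n_2d_1-n_1n_2\ \ge\ nr-\binom n2 .
\]
Sum over the blocks. By homogeneity we may normalize $\tr P+\tr S=1$, which removes one dimension. Each of the finitely many rank patterns then has dimension less than $\operatorname{rank}\cP$. So the semialgebraic set $\{(P,S,(\Delta_i)_i):b=0\}$ has smaller dimension than the space of perturbations, and its projection to that space is null.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rebound}}
\begin{proof}
Here $\cM=\cF$. For small $\rho$, the excess loss $e$ is comparable to $\norm{x-x^\star}^2$ on $\cX$.

\emph{Part (a).} Let $y_0=\Pi(w^0)$. Fix a large time $s_0$, at which the gradient flow from $w^0$ is close to $y_0$, and put $t_0=\lceil s_0/\tau\rceil$. By Lemma~\ref{lem:exp} and Gr\"onwall's inequality, $w^{t_0}$ is within $O(\tau)$ of the flow at time $s_0$.

While Lemma~\ref{lem:round} applies, its part (iii) gives $z_t\le Z_t:=Z\exp(C_1\tau^2t/2)$ for $t\ge t_0$. Here $C_1$ does not depend on $w^0$, and $Z$ depends on $y_0$ but not on $s_0$. Since $Z_t$ is increasing, part (iv) gives, by induction,
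\begin{equation}\label{eq:et}
e_t\le e_{t_0}\prod_{s=t_0}^{t-1}\Bigl(1-\frac{c\tau}{Z_s}\Bigr)+C\tau^2Z_t^4 .
\end{equation}
For $t\le t_+$ we have $Z_t\le Z\tau^{-1/4}$. So $\gamma_t=O(\tau^{3/4})$ and $e_t\le e_{t_0}+O(\tau)$. For large $s_0$ and small $\tau$, this keeps $x^t$ within $\rho/2$ of $x^\star$, and hence $x^{t+1}$ in $\cX$. Lemma~\ref{lem:round} therefore applies up to round $t_+$.

For $s\le t_-$ and small $\tau$ we have $Z_s\le2Z$. So if $C_0$ is large, the product in \eqref{eq:et} is at most $\tau^2$ for $t\ge t_-$. Taking square roots proves (a).

\emph{Part (b), Step 1: the imbalance reaches $B$.} Since $\Pi$ is a submersion, $y_0\notin\cO$ for almost every $w^0\in\cB$. Let $y(s)$ solve $\dot y=\frac14\grad R(y)$ with $y(0)=y_0$. On the compact set $\cF_B\cap\{R\ge R(y_0)\}$, the function $R$ increases along the flow at a rate bounded below. Hence $\norm{D(y(s_1))}>B$ for some $s_1>0$.

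Put $t_1=t_0+\lceil s_1/\sigma\rceil$, which is less than $t_+$ for small $\tau$. For $t_0\le t\le t_1$, the quantity $Z_t$ is bounded independently of $s_0$. By \eqref{eq:et},
\[
\sqrt{e_t}\le\sqrt{e_{t_0}}\exp(-c\tau(t-t_0))+O(\tau).
\]
So, for large $s_0$, Lemma~\ref{lem:slow}(i) applies in all these rounds. It shows that $\Pi(w^t)$ is an Euler scheme for $y$ with step $\sigma$. The scheme starts at $y_0+O(\tau)$, and its errors sum to $O(\tau)$. Thus $w^{t_1}=y(s_1)+O(\tau)$, and $\norm{D_{t_1}}\ge B$ for small $\tau$.

\emph{Step 2: a stopping time.} Fix a small constant $g\le\gamma_*/2$, and take $\tau$ much smaller than $g$. From here on, the implied constants depend on neither $g$ nor $w^0$. Let $t'$ be the first round after $t_+$ with
\[
\norm{M^t-M^\star}>g^2\qquad\text{or}\qquad\gamma_t>2g .
\]
At round $\lfloor t_+\rfloor$, both $\gamma$ and $\norm{x-x^\star}$ tend to zero with $\tau$. For $\lfloor t_+\rfloor\le t<t'$, Lemma~\ref{lem:round}(ii) and $\nabla^2_{\theta\theta}L(x^\star)\succ0$ give
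\[
\norm{\theta^{t+1}-\theta^\star}\le(1-c\tau)\norm{\theta^t-\theta^\star}+C\tau g .
\]
By induction and Lemma~\ref{lem:round}(i), $\norm{x^t-x^\star}\le Cg\le\rho$ for $\lfloor t_+\rfloor\le t\le t'$. Lemma~\ref{lem:round}(iii) then gives $(1+c\tau^2)^{t-t_1}\le z_t\le2g/\tau$ for $t_+<t<t'$. Hence $t'\le C_2\tau^{-2}\log(1/\tau)$.

\emph{Step 3: the stop is caused by $M$.} Suppose that $\gamma_{t'}>2g$. Consider the $n=\lceil\tau^{-3/2}\rceil$ rounds before $t'$. Since $P_t$ and $S_t$ change by $O(\tau^2)$ per round, these rounds come after $t_+$ and have $g\le\gamma_t\le2g$. In them, $(P_t,S_t)=(P,S)+O(\sqrt\tau)$, where $(P,S)$ is the pair at round $t'-1$.

In these rounds, $M^t-M^\star=O(g^2)$ and $\theta^t-\theta^\star=O(g)$. The column and row spaces of $M^t$ are within $O(g^2)$ of those of $M^\star$, so $\cP_t\bar G(x^\star)=O(g^3)$. Expand Lemma~\ref{lem:round}(ii) around $x^\star$, with all derivatives now taken there:
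\begin{align*}
M^{t+1}-M^t&=-\cP_t\nabla^2_{M\theta}L\,(\theta^t-\theta^\star)+\beta\sum_ip_i\cP_t\nabla^2_{MM}L_i\,\cP_tG_i+O(g^3),\\
(\theta^{t+1}-\theta^t)/\tau&=-\nabla^2_{\theta\theta}L\,(\theta^t-\theta^\star)+\beta\sum_ip_i\nabla^2_{\theta M}L_i\,\cP_tG_i+O(g^2).
\end{align*}
Eliminating $\theta^t-\theta^\star$, and replacing $\cP_t$ by $\cP$, gives
\[
(M^{t+1}-M^t)-\tau^{-1}\cP\,\nabla^2_{M\theta}L\,(\nabla^2_{\theta\theta}L)^{-1}(\theta^{t+1}-\theta^t)=\beta\,b(P,S)+O(g^3+\sqrt\tau).
\]
The left side telescopes, so its mean over the $n$ rounds is $O(1/(n\tau))=O(\sqrt\tau)$. Since $\beta\ge1/4$,
\begin{equation}\label{eq:bsmall}
\norm{b(P,S)}\le C(g^3+\sqrt\tau).
\end{equation}

On the other hand, $KK^\top M^\dagger QQ^\top=M^\top$ for full-rank factors. So every limit of $(P,S)/\gamma=(QQ^\top,KK^\top)/z$, as $z\to\infty$ and $M\to M^\star$, is admissible. By Assumption~\ref{as:2}, compactness and homogeneity, there is $\nu>0$ such that $\norm{b(P,S)}\ge\nu\gamma^2$ whenever $M$ is close to $M^\star$ and $z$ is large. This applies at round $t'-1$, and it contradicts \eqref{eq:bsmall} when first $g$ and then $\tau$ are small.

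Hence $g^2<\norm{M^{t'}-M^\star}\le Cg$, and quadratic growth gives $e_{t'}\ge cg^4$. By the implicit function theorem, $L(M^{t'},\cdot)$ has a critical point within $O(g)$ of $\theta^\star$. If $L$ is convex in $\theta$, this point attains $h(\Phi^{t'})$. Quadratic growth then gives $h(\Phi^{t'})-L^\star\ge cg^4$.
\end{proof}

\subsection{Proof of Corollary~\ref{col:frozen}}
\begin{proof}
Let $\epsilon=\norm{x^{T_{\rm warm}}-x^\star}$, which is at most $C_0\sqrt\tau$. In Phase 2 the matrix $M$ is fixed, and local steps move $\theta$ by $O(\tau)$. So, near $\theta^\star$,
\[
\theta^+=\theta-\tau\nabla_\theta L(M^\star,\theta)+O(\tau\epsilon+\tau^2),\qquad\text{and}\qquad\norm{\theta^+-\theta^\star}\le(1-c\tau)\norm{\theta-\theta^\star}+C\tau(\epsilon+\tau).
\]
Thus $\norm{x^t-x^\star}\le C(\epsilon+\tau)$ and $e_t\le C(\epsilon+\tau)^2$ in all later rounds. Now apply Theorem~\ref{thm:rebound}(a). The second claim follows from $f(\Phi^{t'},\theta)\ge h(\Phi^{t'})$.
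\end{proof}

\subsection{Proof of Theorem~\ref{thm:sep}}
In this subsection, the implied constants depend only on $E$, and in particular not on $\delta$. We take $\delta$ small and $\eta,\mu\le\delta$. Put $s=\eta z$ and $u=\theta_2-1$, and define
\[
A_1(s)=\Bigl(\sum_{j<E}(1-s)^j\Bigr)^2,\qquad A_2(s)=\sum_{j<E}(1-s)^{2j}.
\]

\begin{lem}\label{lem:ex}
Suppose that $|M|\le\frac12$, $|\theta_1-1|\le18\delta$, $|u|\le4$ and $s\le1.8$. After one round, the first three bounds still hold, and
\begin{align}
|M^+|&\le(1-s/9)|M|+C\delta s,\label{eq:exM}\\
D^+&=D\,\bigl(1+\eta^2\,[A_1(s)-(1+M^2)A_2(s)+O(\delta)]\bigr),\label{eq:exD}\\
u^+&=u-\eta\mu\Bigl[Eu+\sum_{j<E}\bigl(1-(1-s)^j\bigr)+O(\delta)\Bigr].\label{eq:exu}
\end{align}
\end{lem}
\begin{proof}
Consider a local iterate with $|M|\le3$, $|\theta_1-1|\le18\delta$ and $|u|\le4$. There $|\psi|\le4$. A local step replaces $u$ by a convex combination of $u$ and $\mp\psi$. It replaces $\theta_1-1$ by a convex combination of $\theta_1-1$ and a number of modulus at most $3(5+8\mu)\delta\le18\delta$. So the bounds on $\theta$ persist under local steps, and also under averaging.

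At such an iterate, $\psi=M+O(\delta)$ and $G_\pm=M\mp1+O(\delta)$. A local step maps $M$ to $M-\eta zG_\pm+\eta^2G_\pm^2M$, and it multiplies $z$ by $1+O(\eta)$. By induction on $j$,
\[
M_{\pm,j}=\pm1+(1-s)^j(M\mp1)+O(\delta s),\qquad G_{\pm,j}=(1-s)^j(M\mp1)+O(\delta).
\]
In particular $|M_{\pm,j}|\le3$, which closes the induction.

The product of the averaged factors differs from the average of the products by $O(\eta^2z)$. Hence $M^+=(1-s)^EM+O(\delta s)$. Since $|1-s|\le1-s/9$ for $0\le s\le1.8$, this gives \eqref{eq:exM}, and with it $|M^+|\le\frac12$. Averaging the updates of $u$ gives \eqref{eq:exu}, because $(M_{+,j}-M_{-,j})/2=1-(1-s)^j+O(\delta)$.

Finally, $D=(Q+K)(Q-K)$. A local step multiplies these two factors by $1-\eta G$ and $1+\eta G$ respectively. Writing $\operatorname{avg}$ for the mean over the two clients,
\[
D^+=D\Bigl(1+\eta^2\Bigl[\operatorname{avg}\sum_{l\ne j}G_{\pm,l}G_{\pm,j}-\Bigl(\operatorname{avg}\sum_jG_{\pm,j}\Bigr)^2\Bigr]+O(\eta^3)\Bigr).
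\]
The bracket equals $(A_1-A_2)(1+M^2)-A_1M^2+O(\delta)$, which gives \eqref{eq:exD}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
We have $A_1(0)-\frac54A_2(0)=E^2-\frac54E\ge\frac32$. Choose $s_0\in(0,1)$ such that $A_1-\frac54A_2\ge\frac54$ on $[0,s_0]$. Put $\varepsilon=s_0/(16E)$, and then choose $\delta$ small. For $1.2\le s\le1.8$ we have $A_1\le1$ and $A_2\ge1.04$. So for $D>0$, \eqref{eq:exD} gives
\begin{equation}\label{eq:two}
D^+\ge(1+\eta^2)D\quad\text{if }s\le s_0,\qquad\qquad D^+\le D\quad\text{if }1.2\le s\le1.8 .
\end{equation}
In all cases $D^+=(1+O(\eta^2))D$. Since $15/16\le D_0\le4$, the imbalance stays positive.

Let $q_t=\eta_tD_t$. Since $D\le z\le D+2|M|$, the value of $s$ in round $t$ lies in $[q_t,q_t+\delta]$. The step sizes do not increase, so the second part of \eqref{eq:two} gives $q_t\le1.7$ for all $t$. Thus Lemma~\ref{lem:ex} applies in every round.

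\emph{Few rounds have a small effective step.} Call round $t$ \emph{good} if $q_t\le s_0/4$. Consider the potential $V_t=\min\{D_t,\ s_0/(3\eta_t)\}$, which has $V_0=D_0$.
\begin{itemize}
\item If $q_t\le s_0/2$, then $D_{t+1}\ge(1+\eta_t^2)D_t$. So $V_{t+1}\ge V_t$, and in a good round $V_{t+1}\ge(1+\eta_t^2)V_t$.
\item If $q_t>s_0/2$, then $D_{t+1}\ge\frac23D_t>s_0/(3\eta_t)=V_t$. So again $V_{t+1}\ge V_t$.
\end{itemize}
Consequently $D_t\ge D_0$ for all $t$, and for every $n$,
\begin{equation}\label{eq:budget}
\sum_{t<n,\ t\text{ good}}\eta_t^2\le2\log(V_n/V_0)\le2\log(1/\eta_n).
\end{equation}
Fix a horizon $T$. The rounds $t<T$ with $\eta_t<1/T$ have total step size at most $1$. If other rounds exist, apply \eqref{eq:budget} with $n$ equal to the last of them. The Cauchy--Schwarz inequality gives
\[
\sum_{t<T,\ t\text{ good}}\eta_t\le2+\sqrt{2T\log T}.
\]

\emph{Lower bounds.} Every term of the sum in \eqref{eq:exu} is nonnegative, and the term with $j=1$ equals $s$. In a round that is not good, $s>s_0/4$, and therefore
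\[
u^++2\varepsilon\le(1-\eta\mu E)(u+2\varepsilon).
\]
In a good round, $u^+\le u+C\eta\mu$. Since $u_0+2\varepsilon<0$, it follows that
\[
u_T+2\varepsilon\le C\mu\bigl(2+\sqrt{2T\log T}\bigr).
\]
If $\norm{x^T-x^\star}\le\varepsilon$, the left side is at least $\varepsilon$. For small $\mu$, this forces $T\ge c\mu^{-2}/\log(1/\mu)$, which is the lower bound in (b). For a constant step size, \eqref{eq:budget} allows only finitely many good rounds. Hence $\limsup_tu_t\le-2\varepsilon$, which proves (c).

\emph{Upper bounds.} Take a constant step size, and let $C_3$ be a large constant. Since $s\ge\eta/2$, inequality \eqref{eq:exM} gives $|M^t|\le\varepsilon/3$ for $t\ge C_3/\eta$. Also, $|\theta_1-1|\le18\delta\le\varepsilon/3$ throughout. Finally, if
\begin{equation}\label{eq:ugood}
u^+=(1-\eta\mu E)u+O(\eta\mu\delta)
\end{equation}
holds for $\lceil C_3/(\eta\mu)\rceil$ consecutive rounds, then $|u|\le\varepsilon/3$ at the end of them. We verify \eqref{eq:ugood} for each method.
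\begin{itemize}
\item For FedFrozen, take $\eta=\delta$ and $T_{\rm warm}=\lceil C_3/\delta\rceil$. In Phase 2, both clients have $\psi=M+O(\delta)$ with the same $M$, so \eqref{eq:ugood} holds.
\item For FedAvg on $(M,\theta)$ with $\eta=\delta$, the proofs of \eqref{eq:exM} and \eqref{eq:exu} apply with $s=\delta$, so \eqref{eq:ugood} holds. This completes (a).
\item For FedAvg on $(Q,K,\theta)$, take $\eta=c_3\mu\log(1/\mu)$ and $T=\lceil C_3/(\eta\mu)\rceil$. For small $c_3$ and $\mu$, we have $D_t\le4e^{C\eta^2T}\le5\mu^{-1/2}$ for $t\le T$. So $s\le\delta$ throughout, and \eqref{eq:exu} gives \eqref{eq:ugood}. This completes (b).\qedhere
\end{itemize}
\end{proof}

\subsection{Remarks on the Assumptions}
\begin{remark}\label{rem:ex}
Take any $x^\star\in\cN$, and finitely many inputs on which the vector of predictions $o(x)$ has an injective Jacobian at $x^\star$. Give two equally weighted clients these inputs, the squared loss, and the labels $o(x^\star)\pm\xi$. Then $L(x)=\frac12\norm{o(x)-o(x^\star)}^2+\frac12\norm\xi^2$, so (A1.1) holds with $\cS=\{x^\star\}$. The linear map $\xi\mapsto G_+(x^\star)$ is onto. Condition (A1.2) is the nonvanishing of a polynomial in $G_+$, and it holds when $G_+=M^\star$. So it holds for almost every $\xi$, however small.
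\end{remark}

\begin{remark}\label{rem:wd}
Add a weight decay $\frac\lambda2\norm\Phi^2$ to every $F_i$, with $0\le\lambda\le\tau$. In the proof of Theorem~\ref{thm:fixed}, the function $U$ gains the term $-\frac{\tau\lambda}2\norm\Phi^2$, up to $O(\tau^3)$. The eigenvalue bound then drops by $2\tau\lambda$. So the fixed points remain unstable when $\lambda$ is at most a small constant times $\tau$.
\end{remark}

\end{document}
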